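# A short proof of finite termination for a logarithmic exact penalty function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Ma (2018) introduced a logarithmic penalty function with one additional variable $\varepsilon$, exponents $\alpha,\beta,\gamma,\delta$, and a cut-off on the scaled constraint violation. His finite termination theorem states that, for $\alpha\geqslant\beta$ and $\gamma>\delta$, finite-valued local minimizers of the successive penalty problems eventually solve the original program locally, provided they converge to a point with linearly independent constraint gradients. We prove this by estimating a single derivative in $\varepsilon$. The proof needs no auxiliary lemma, no convergence, no constraint qualification and no regularity of the data. It also gives an explicit threshold for the penalty parameter, independent of the objective and constraint functions. We include a short proof of the converse property, local exactness, for Lipschitz data under the Mangasarian–Fromovitz condition, with $\beta\leqslant\min\{\gamma,\delta\}$ and smoothing errors of order $|\varepsilon|^\beta$.

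**MSC2020**: 90C30, 65K05

## INTRODUCTION

The subject of this paper is the nonlinear program

$$
\begin{cases}
\min & f(x)\\
\text{s.t.} & F_j(x)=0\quad (j\in E),\\
& g_\ell(x)\leqslant 0\quad (\ell\in I),
\end{cases}\tag{P}
$$

where $E$ and $I$ are finite index sets and all functions are real-valued on $\mathbb R^n$.

Classical exact penalty functions for (P), such as the $l_1$ function [1], are nonsmooth. Huyer and Neumaier [2] obtained smoothness by adding a variable $\varepsilon$ that relaxes the constraints and is itself penalized. Wang, Ma and Zhou [3] extended their construction to a class of functions. Ma [4] then studied a logarithmic version with equality and inequality constraints. The main result announced there is finite termination [4, Theorem 2], and it is complemented by a local exactness theorem [4, Theorem 3].

The proof of finite termination in [4] passes through two lemmas. The first shows that a minimizer with $\varepsilon\neq0$ violates the relaxed constraints. The second combines the stationarity equations in $x$ and $\varepsilon$ with linear independence of the constraint gradients, to show that the limit of the iterates is feasible and has $\varepsilon=0$. A further passage to the limit in the $\varepsilon$-equation then gives a contradiction.

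Dolgopolik considerably simplified the theory of Huyer–Neumaier functions. In [5] he derives local exactness from metric subregularity. In [6] he fixes $x$ and minimizes over $\varepsilon$, which reduces exactness to that of a classical penalty function. These arguments concern a given local solution or the global minimizers, whereas finite termination concerns arbitrary local minimizers of the penalty function. General conditions excluding infeasible stationary points of parametric penalty functions are developed in [7].

We show that for Ma's function the variable $x$ can be left fixed throughout. If $\alpha\geqslant\beta$, $\gamma\geqslant\delta$ and the penalty parameter exceeds an explicit constant, then the derivative with respect to $|\varepsilon|$ is positive wherever $\varepsilon\ne0$ and the function is finite. Finite termination follows at once. The use of the $\varepsilon$-equation comes from [2, 4], and fixing $x$ is in the spirit of [6]. Our observation is that the inequality defining the domain already bounds every negative term of that equation. This removes both lemmas, the equation in $x$, and all passages to the limit. We know of no earlier proof that dispenses with the constraint qualification.

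We also prove the local exactness theorem, including the error bound that [4] takes from the literature. That part follows known ideas, which are credited where they are used.

## THE PENALTY FUNCTION FOR EQUALITY AND INEQUALITY CONSTRAINTS

Let $S$ be the feasible set of (P) and $L(\mathrm P)$ its set of local minimizers. Norms are Euclidean and $s^+=\max\{s,0\}$.

Fix $\bar\varepsilon>0$, a vector $w\in\mathbb R^{E\cup I}$ and positive exponents $\alpha,\beta,\gamma,\delta$. For negative $\varepsilon$, a power $\varepsilon^p$ means $|\varepsilon|^p$. This includes the setting of [4], where the exponents are even, $\gamma>\delta$, and the entries of $w$ lie in $(0,1)$.

Define the residual $r=r(x,\varepsilon)$ by

$$
r_j=F_j(x)-\varepsilon^\gamma w_j\quad(j\in E),\qquad
r_\ell=\bigl(g_\ell(x)-\varepsilon^\gamma w_\ell\bigr)^+\quad(\ell\in I).
$$

Put $\Delta=\|r\|^2$ and, for $\varepsilon\neq0$, $t=\varepsilon^{-2\delta}\Delta$. Ma's penalty function is

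$$
f_\sigma(x,\varepsilon)=
\begin{cases}
f(x), & \varepsilon=0,\ x\in S,\\
f(x)-\varepsilon^\alpha\ln(1-t)+\sigma\varepsilon^\beta, & \varepsilon\neq0,\ t<\tfrac12,\\
+\infty, & \text{otherwise},
\end{cases}\tag{1}
$$

where $\sigma>0$. The penalty problem is

$$
\min\bigl\{f_\sigma(x,\varepsilon):x\in\mathbb R^n,\ |\varepsilon|<\bar\varepsilon\bigr\}.\tag{P$_\sigma$}
$$

In [4] the second case is written as $0<1-2t<1$, which taken literally also excludes $t=0$. Our proofs hold without change under either convention.

## ALGORITHM AND FINITE TERMINATION

Apart from a numerical stopping test, which plays no role in the proof, the method of [4] is as follows.

**Algorithm 1**

**Step 1** Take $\sigma_0>0$, $\rho>0$ and $k=0$.

**Step 2** Find a local minimizer $(x_k,\varepsilon_k)$ of $(\mathrm P_{\sigma_k})$ with finite value.

**Step 3** Put $\sigma_{k+1}=\sigma_k+\rho$, increase $k$ by one, and repeat Step 2.

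**Theorem 1** *Let $\alpha\geqslant\beta$ and $\gamma\geqslant\delta$, and put*

$$
M=\delta+2\gamma\|w\|\,\bar\varepsilon^{\,\gamma-\delta},\qquad
\sigma_*=\frac{2M}{\beta}\,\bar\varepsilon^{\,\alpha-\beta}.
$$

*If $\sigma>\sigma_*$, then every local minimizer $(x,\varepsilon)$ of $(\mathrm P_\sigma)$ with finite value satisfies $\varepsilon=0$ and $x\in L(\mathrm P)$. In particular, every iterate of Algorithm 1 with $k>(\sigma_*-\sigma_0)/\rho$ satisfies $\varepsilon_k=0$ and $x_k\in L(\mathrm P)$.*

*Proof*: Suppose $\varepsilon\neq0$. By symmetry we may take $\varepsilon>0$. Keep $x$ fixed and let primes denote derivatives in $\varepsilon$. Since $(s^+)^2$ has derivative $2s^+$, we have $\Delta'=-2\gamma\varepsilon^{\gamma-1}\langle r,w\rangle$. Finiteness of the value gives $t<\frac12$, hence $\|r\|\leqslant\varepsilon^\delta$. By the Cauchy–Schwarz inequality,

$$
\varepsilon t'=-2\delta t-2\gamma\varepsilon^{\gamma-2\delta}\langle r,w\rangle\geqslant-M.\tag{2}
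$$

The second case of (1) persists under small changes of $\varepsilon$, so we may differentiate it. Using $-\ln(1-t)\geqslant0$ and $1-t>\frac12$, we obtain

$$
\begin{aligned}
\varepsilon f_\sigma'
&=-\alpha\varepsilon^\alpha\ln(1-t)+\varepsilon^\alpha\frac{\varepsilon t'}{1-t}+\sigma\beta\varepsilon^\beta\\
&\geqslant-2M\varepsilon^\alpha+\sigma\beta\varepsilon^\beta
\;\geqslant\;\beta(\sigma-\sigma_*)\varepsilon^\beta>0.
\end{aligned}\tag{3}
$$

This is impossible at a local minimizer, so $\varepsilon=0$. Finally, $f_\sigma(\cdot,0)$ equals $f$ on $S$ and $+\infty$ elsewhere, so $x\in L(\mathrm P)$. The last assertion follows from $\sigma_k=\sigma_0+k\rho$. □

**Remark 1** Theorem 1 contains [4, Theorem 2], which reaches the same conclusion for all sufficiently large $k$. That theorem assumes in addition that the data are continuously differentiable, that the iterates converge, and that the gradients of the equality constraints and of the active or violated relaxed inequalities are linearly independent at the limit. Neither theorem asserts that the minimizers in Step 2 exist. Theorem 2 below gives sufficient conditions for this.

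**Remark 2** In [4], a factor $\varepsilon^{-2\delta}$ is lost between equations (14) and (15), just before the terms are declared bounded. Estimate (2) supplies the bound with this factor in place.

## LOCAL EXACTNESS PROPERTY

We turn to the converse direction. Write $G=(F,g)$ and $C=\{0\}^E\times(-\infty,0]^I$, and set $v(x)=\operatorname{dist}(G(x),C)$, so that $S=\{x:v(x)=0\}$.

As in [4], the data may now be nonsmooth. In the definitions of $r$ and $f_\sigma$ they are replaced by approximations $f(x,\varepsilon)$ and $G(x,\varepsilon)$ with $f(x,0)=f(x)$ and $G(x,0)=G(x)$. Let $\partial G$ denote Clarke's generalized Jacobian. At a point $x^*\in S$ we assume the following.

**(A$_1$)** $f$ and $G$ are Lipschitz near $x^*$, and $L$ is a Lipschitz constant for $f$ there.

**(A$_2$)** If $J\in\partial G(x^*)$ and $J^T\lambda=0$, where $\lambda_\ell\geqslant0$ and $\lambda_\ell g_\ell(x^*)=0$ for all $\ell\in I$, then $\lambda=0$.

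**(H$_1$)** $\beta\leqslant\min\{\gamma,\delta\}$.

**(H$_2$)** For some $K\geqslant0$ and all $(x,\varepsilon)$ near $(x^*,0)$,

$$
|f(x,\varepsilon)-f(x)|\leqslant K\varepsilon^\beta,\qquad
\|G(x,\varepsilon)-G(x)\|\leqslant K\varepsilon^\beta.
$$

For continuously differentiable constraints, (A$_2$) is the Mangasarian–Fromovitz condition in dual form. For nonsmooth constraints, [4] does not define that condition, and we take its standard Lipschitz version. Condition (H$_2$) combines the hypotheses (H$_2$) and (H$_3$) of [4], after enlarging $K$.

We use two basic rules of Clarke's calculus [8, Sections 2.3 and 2.6], for $G$ Lipschitz near the points concerned.

(i) The map $\partial G$ is locally bounded and has closed graph.

(ii) Suppose that $h$ is continuously differentiable near $G(y)$, that $q$ is Lipschitz with constant $a$, and that $y$ is a local minimizer of $h\circ G+q$. Then $\|J^T\nabla h(G(y))\|\leqslant a$ for some $J\in\partial G(y)$.

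The second rule combines Fermat's rule with the sum and chain rules. For continuously differentiable $G$, both are ordinary calculus.

The next lemma is classical. Its proof is a finite-dimensional form of Ioffe's variational argument [9].

**Lemma 1** *Under (A$_1$) and (A$_2$) there is $\tau>0$ such that, for every $x$ near $x^*$, some $y\in S$ satisfies $\|y-x\|\leqslant\tau v(x)$.*

*Proof*: Otherwise there are points $x_k\to x^*$ with $\|y-x_k\|>k\,v(x_k)$ for all $y\in S$. Let $y_k$ minimize $v(y)+\|y-x_k\|/k$ over a fixed closed ball about $x^*$ on which $G$ is Lipschitz. For large $k$, comparison with $y=x^*$ and with $y=x_k$ gives

$$
\|y_k-x_k\|\leqslant\min\bigl\{\|x^*-x_k\|,\ k\,v(x_k)\bigr\}.
$$

Hence $y_k\to x^*$ and $y_k\notin S$.

The function $\operatorname{dist}(\cdot,C)$ is continuously differentiable outside $C$. Its gradient at $G(y_k)$ is the unit vector $\lambda^k=(F(y_k),g(y_k)^+)/v(y_k)$. By (ii), for large $k$ there is $J_k\in\partial G(y_k)$ with $\|J_k^T\lambda^k\|\leqslant1/k$. By (i), a subsequence of $(J_k,\lambda^k)$ converges to some $(J,\lambda)$ with $J\in\partial G(x^*)$, $\|\lambda\|=1$ and $J^T\lambda=0$. For $\ell\in I$ we have $\lambda_\ell\geqslant0$, with equality if $g_\ell(x^*)<0$. This contradicts (A$_2$). □

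**Theorem 2** *Let $x^*\in L(\mathrm P)$, and assume (A$_1$), (A$_2$), (H$_1$) and (H$_2$). Put $A=1+\|w\|+K$ and take $\tau$ from Lemma 1. If $\sigma>K+L\tau A$, then*

$$
f_\sigma(x,\varepsilon)>f_\sigma(x^*,0)=f(x^*)
$$

*for all $(x,\varepsilon)$ near $(x^*,0)$ with $\varepsilon\neq0$. Moreover, $(x^*,0)$ is a local minimizer of $f_\sigma$.*

*Proof*: We may assume that $0<|\varepsilon|\leqslant1$ and that $f_\sigma(x,\varepsilon)$ is finite. Then

$$
\operatorname{dist}\bigl(G(x,\varepsilon)-\varepsilon^\gamma w,\,C\bigr)=\|r\|\leqslant\varepsilon^\delta,
$$

so $v(x)\leqslant A\varepsilon^\beta$ by (H$_1$) and (H$_2$). Lemma 1 gives $y\in S$ with $\|y-x\|\leqslant\tau A\varepsilon^\beta$. This point is near $x^*$, so $f(y)\geqslant f(x^*)$. Dropping the nonnegative logarithmic term, we get

$$
f_\sigma(x,\varepsilon)\geqslant f(x)+(\sigma-K)\varepsilon^\beta
\geqslant f(y)+(\sigma-K-L\tau A)\varepsilon^\beta>f(x^*).
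$$

For $\varepsilon=0$, the inequality $f_\sigma(x,0)\geqslant f(x^*)$ near $x^*$ is the local optimality of $x^*$. □

This is [4, Theorem 3]. The comparison with a nearby feasible point is Clarke's exact penalization argument [8], also used in [5].

## EXAMPLES

The examples mark the limits of the results. In both, $\bar\varepsilon=1$, there is one equality constraint with $w=\frac12$, and no smoothing is used.

**Example 1** The cut-off $t<\frac12$ is essential to finite termination: it cannot be relaxed to $t<1$, even under the hypotheses of [4]. Minimize $x$ subject to $x=0$, with $\alpha=\beta=\gamma=6$ and $\delta=4$. Writing $x=\frac12\varepsilon^6+\varepsilon^4u$, we have $t=u^2$ and

$$
f_\sigma=\varepsilon^4u+\varepsilon^6\bigl(\tfrac12+\sigma-\ln(1-u^2)\bigr).
$$

For $u=-\frac12$ and small $\varepsilon\neq0$ this is negative. Thus $(0,0)$ is never a local minimizer, and the assumption $\beta\leqslant\delta$ cannot be omitted from Theorem 2.

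Now allow all $|u|<1$. Let $\sigma>1$ and let $-a<0$ be a value of $f_\sigma$. On the set where $f_\sigma\leqslant-a$ we have

$$
\sigma-\ln(1-u^2)\leqslant\varepsilon^{-2}\leqslant a^{-1/2}.
$$

This set is therefore compact, and a global minimizer exists with $0<\varepsilon^2\leqslant1/\sigma$. As $\sigma\to\infty$, these minimizers converge to $(0,0)$, where the constraint gradient is nonzero, but none of them has $\varepsilon=0$.

**Example 2** It is also asserted in [4, Theorem 1] that accumulation points of the iterates with independent constraint gradients are local solutions of (P). We do not reprove this, because it fails when Step 2 may return any local minimizer.

Minimize $\varphi(x_1)+x_2$ subject to $x_2=0$, where $\varphi(s)=s^4\cos(1/s)$ and $\varphi(0)=0$. Take $\alpha=\gamma=6$, $\delta=4$ and $\beta=2$. A finite value of $f_\sigma$ forces $|x_2|\leqslant2\varepsilon^2$, so $f_\sigma(x,\varepsilon)\geqslant\varphi(x_1)$ for $\sigma\geqslant2$. The function $\varphi$ has local minimizers $s_k\to0$. Hence, for $\sigma_0\geqslant2$, the points $x_k=(s_k,0)$ with $\varepsilon_k=0$ are admissible iterates. Each $x_k$ solves (P) locally, in agreement with Theorem 1. Their limit does not, since $\varphi$ takes negative values arbitrarily close to $0$.

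## REFERENCES

1. Han SP, Mangasarian OL (1979) Exact penalty functions in nonlinear programming. *Math Program* **17**, 251–69.
2. Huyer W, Neumaier A (2003) A new exact penalty function. *SIAM J Optim* **13**, 1141–58.
3. Wang CY, Ma C, Zhou JC (2014) A new class of exact penalty functions and penalty algorithms. *J Global Optim* **58**, 51–73.
4. Ma C (2018) A new exact penalty function method for nonlinear programming problems. *ScienceAsia* **44**, 268–76.
5. Dolgopolik MV. Smooth exact penalty functions: a general approach. arXiv:1801.06567.
6. Dolgopolik MV. Smooth exact penalty functions II: a reduction to standard exact penalty functions. arXiv:1801.07769.
7. Dolgopolik MV. A unifying theory of exactness of linear penalty functions II: parametric penalty functions. arXiv:1807.05570.
8. Clarke FH (1983) *Optimization and Nonsmooth Analysis*. John Wiley & Sons, New York.
9. Ioffe AD (1979) Regular points of Lipschitz functions. *Trans Amer Math Soc* **251**, 61–9.
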